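\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Sparse Excess Risk under Sparsity Relaxation:\\ A Quadratic Budget Makes Sparsity Statistically Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

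\begin{abstract}
\noindent Methods such as Iterative Hard Thresholding (IHT) return a $k$-sparse model and are compared with the best $\bar k$-sparse model for some $\bar k\le k$. Their known risk bounds deteriorate as $k$ grows. We determine how the best achievable risk depends on the two sparsity levels. For convex Lipschitz losses on a high-dimensional Euclidean ball, with no further assumption, we show that: 1) the minimax sparse excess risk is $\Theta\big(\sqrt{(1+\bar k^2/k)/n}\big)$ for all large sample sizes $n$, and has this order up to a factor $\sqrt{\log(en)}$ for every $n\ge\bar k$; 2) for strongly convex losses and $k\ge96\bar k$, the rate is squared, up to a factor $\log(en)$; and 3) for learners that make fewer than exponentially many (in $\bar k$) subgradient calls, the optimal rate is instead $\Theta\big(n^{-1/2}+\sqrt{\bar k/k}\big)$. No upper bound depends on the dimension. In particular, $k\asymp\bar k^2$ is the threshold at which sparse learning becomes statistically as easy as learning without a sparsity constraint. The main tool is a stable form of Maurey's sparsification, which shows that combining $m$ models out of $N$ reduces the complexity term from $\log N$ to $1+(\log N)/m$.
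\end{abstract}

\section{Introduction}

Consider the sparsity-constrained stochastic program
\[
\min_{w\in\cB}F(w):=\E_{\xi\sim D}[\ell(w;\xi)]\quad\text{subject to }\|w\|_0\le\bar k,
\]
where $\cB\subset\R^p$ is the centered Euclidean ball of radius $R$ and $\ell(\cdot;\xi)$ is convex and $G$-Lipschitz. The distribution $D$ is seen only through an i.i.d.\ sample $S=\{\xi_i\}_{i=1}^n$, with empirical risk $F_S$. Let $\bar w$ denote a solution. The model may be misspecified: $\bar w$ need not be unique, and need not minimize $F$ over $\cB$.

Algorithms for this problem usually work with a relaxed sparsity level $k\ge\bar k$. The standard example is IHT~\cite{BD09}, which alternates a gradient step on $F_S$ with truncation to the $k$ largest entries. Under restricted strong convexity and smoothness (RSC/RLS) with condition number $\kappa$, it matches the best $\bar k$-sparse empirical risk once $k\gtrsim\kappa^2\bar k$~\cite{JTK14}.

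\subsection{Problem and motivation}

Yuan and Li~\cite{YL22} studied the \emph{$\bar k$-sparse excess risk} $F(\hat w)-F(\bar w)$ of the $k$-sparse output $\hat w$ of IHT. For Lipschitz losses under RSC/RLS, they obtained the rate $\sqrt{k\log(n)\log(p/k)/n}$ by combining uniform stability on each support with a union bound over supports. They also sought the rate $n^{-1/2}$ that is available without a sparsity constraint. They reached it, up to a logarithm, by assuming that every truncation along the population trajectory of IHT has a gap. Their fast rate for misspecified models requires a strong signal. This leaves open what is possible without such conditions, and what role the two sparsity levels play.

\begin{center}
\fbox{\parbox{0.94\linewidth}{\emph{What is the smallest $\bar k$-sparse excess risk that a $k$-sparse learner can guarantee, and how large must $k$ be for the sparsity constraint to cost no extra samples?}}}
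\end{center}

Two bounds follow from known arguments. Uniform convergence over $\bar k$-sparse vectors gives the rate $\sqrt{\bar k\log(ep/\bar k)/n}$ and makes no use of the budget $k$. Learning over the convex hull of these vectors and then sparsifying~\cite{SSSS09,SSZ10} gives $n^{-1/2}+\sqrt{\bar k/k}$, which does not vanish as $n\to\infty$. We know of no published bound in this generality that improves on the smaller of the two.

\subsection{Overview of our work and main results}

We show that the two effects \emph{multiply}. The excess over the rate $n^{-1/2}$ is of order $\sqrt{\bar k/k}\cdot\sqrt{\bar k/n}$, so that the minimax sparse excess risk is of order
\[
GR\sqrt{\frac{1+\bar k^2/k}{n}} .
\]
Theorem~\ref{thm:main} proves this up to absolute constants for large $n$, and up to $\sqrt{\log(en)}$ for every $n\ge\bar k$. Thus the sample complexity at high accuracy is inversely proportional to the budget, until the budget reaches $\bar k^2$. For example, at $k=n=\bar k^2$ the known bounds give $n^{-1/4}$, while the minimax rate is $n^{-1/2}$ up to a logarithm.

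The upper bound for all $n$ has two stages. A thresholded subgradient method first produces a list of at most $(en)^{\bar k}$ sparse candidates, whatever the dimension. We then combine $m=\lfloor k/\bar k\rfloor$ of them. Theorem~\ref{thm:ens} shows that this divides the logarithm of the list size by $m$. That theorem holds for any finite set of models and is sharp.

The same quantity $1+\bar k^2/k$ governs the fast rate for strongly convex losses (Theorem~\ref{thm:fast}). The optimal learners take time exponential in $\bar k$. Theorem~\ref{thm:query} shows that this is unavoidable for first-order methods and identifies the best rate of the efficient ones. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Result & Sparse excess risk & Learner & Further conditions\\
\hline
\cite[Thm.~1]{YL22} & $\tilde O\big(\sqrt{k\log(p/k)/n}\big)$ & IHT & RSC/RLS\\
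\cite[Thm.~2]{YL22} & $\tilde O\big(1/\sqrt n\big)$ & IHT & RSC/RLS, IHT-stability\\
\cite[Thm.~3]{YL22} & $\tilde O\big(k\log(p)/n\big)$ & IHT & RSC/RLS, strong signal\\
\hline
Theorem~\ref{thm:main}(a) & $\tilde\Theta\big(\sqrt{(1+\bar k^2/k)/n}\big)$ & best & $n\ge\bar k$\\
Theorem~\ref{thm:main}(b) & $\Theta\big(\sqrt{(1+\bar k^2/k)/n}\big)$ & best & large $n$\\
Theorem~\ref{thm:fast} & $\tilde\Theta\big((1+\bar k^2/k)/n\big)$ & best & strong convexity, $n\ge\bar k$, $k\ge96\bar k$\\
Theorem~\ref{thm:query} & $\Theta\big(1/\sqrt n+\sqrt{\bar k/k}\big)$ & best & subexponentially many calls\\
\hline
\end{tabular}
\caption{Rates for convex Lipschitz losses. A tilde hides powers of $\log n$, and regularity constants are suppressed. The bounds of~\cite{YL22} hold with high probability, and ours in expectation.}
\label{tab}
\end{table}

\subsection{Paper organization}

Section~\ref{sec:rel} reviews earlier work. Sections~\ref{sec:slow} and~\ref{sec:fast} present the slow and fast rates. Section~\ref{sec:disc} compares them with what first-order methods and empirical risk minimization (ERM) achieve, and Section~\ref{sec:con} concludes. Complete proofs are in the appendices.

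\section{Related Work}\label{sec:rel}

\textbf{Risk bounds under a sparsity constraint.} Our starting point is~\cite{YL22}. Earlier misspecified risk bounds, such as~\cite{CL18}, concern the exact best-subset estimator. IHT for nonsmooth empirical risks is analyzed in~\cite{CFTZ26}, with the population solution as the reference point. In compressed sensing, Price and Woodruff~\cite{PW11} showed that the number of measurements depends on whether the output must be exactly as sparse as the comparator.

\textbf{Sparsity relaxation in optimization.} The relaxation factor $\kappa^2$ is tight for IHT, and other thresholding methods reduce it to $O(\kappa)$~\cite{LB18,AS21}. Under a small-set expansion hypothesis, no polynomial-time method achieves a smaller power of $\kappa$~\cite{LMW26}. Without curvature, the error $\sqrt{\bar k/k}$ comes from Maurey's sampling argument~\cite{Pis81,SSZ10}. These works concern the computational value of relaxation, whereas we study its statistical value.

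\textbf{Stability and stochastic convex optimization.} Over a convex subset of the ball, stable learners attain the rate $n^{-1/2}$ in every dimension~\cite{BE02,SSSS09}. ERM can need a sample size linear in the dimension~\cite{Fel16,CLY23}. A general obstruction to the uniform stability of sparse learners is given in~\cite{XCM12}. We instead stabilize a distribution over sparse models.

\textbf{Sources of the techniques.} Enumerating the runs of an online algorithm under all short advice strings follows~\cite{BPS09}. Our aggregation uses implicit updates~\cite{KB10}, weighted averaging~\cite{LSB12}, and a variance offset in the spirit of $Q$-aggregation~\cite{LR14}. Our rounding combines Maurey's argument with conditional importance sampling~\cite{ADH10} and Hoeffding's projection~\cite{Hoe48}. The lower bound places independent noise on exponentially many points, as in~\cite{Fel16}, and uses the $\ell_1$ isometry property of expanders~\cite{BGIKS08}.

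\section{Minimax Sparse Excess Risk Bounds}\label{sec:slow}

\subsection{Preliminaries}

Write $\cW_k=\{w\in\cB:\|w\|_0\le k\}$ and $F_k^*=\min_{\cW_k}F$. The letters $c,C$ denote positive absolute constants. As in~\cite{CLY23}, we take the sample space to be finite in order to avoid measurability questions. No bound depends on its size.

\begin{assumption}\label{as:lip}
For every $\xi$, the loss $\ell(\cdot;\xi)$ is convex and $G$-Lipschitz on $\cB$.
\end{assumption}

\begin{assumption}\label{as:sc}
For every $\xi$, the loss $\ell(\cdot;\xi)$ is $\rho$-strongly convex on $\cB$, where $0<\rho\le G/(2R)$.
\end{assumption}

Assumption~\ref{as:sc} is used only for fast rates. The restriction on $\rho$ is mild, since Assumption~\ref{as:lip} already forces $\rho\le G/R$.

\begin{definition}[Minimax sparse excess risk]
For $1\le\bar k\le k\le p$, let
\[
\cE(n,\bar k,k,p)=\sup_{\ell}\,\inf_{\hat w}\,\sup_D\ \big\{\E F(\hat w)-F^*_{\bar k}\big\}.
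\]
Here $\ell$ satisfies Assumption~\ref{as:lip}, and $\hat w$ is a possibly randomized learner that maps $n$ samples to $\cW_k$. We write $\cE_\rho$ when $\ell$ must also satisfy Assumption~\ref{as:sc}.
\end{definition}

The rates are expressed through
\[
\psi^2=\frac1n+\frac{\bar k}{k}\min\Big\{1,\frac{\bar k}{n}\Big\},\qquad
\psi_+^2=\frac1n+\frac{\bar k}{k}\min\Big\{1,\frac{\bar k\log(en)}{n}\Big\}.
\]
For $n\ge\bar k$ we have $\psi^2=(1+\bar k^2/k)/n$.

\subsection{A risk bound for small ensembles}

For a finitely supported distribution $\nu$ on $\cB$, let $x_\nu$ be its mean and $V_\nu=\E_{u\sim\nu}\|u-x_\nu\|^2$ its variance. Maurey's argument rounds $\nu$ to $m$ of its atoms with error $\sqrt{V_\nu/m}$. The next lemma multiplies this error by the distance to the distribution with which we compare.

\begin{lemma}[Stable rounding]\label{lem:round}
For every such $\nu$ and every $m\ge1$, there is a random convex combination $\hat w$ of at most $m$ atoms of $\nu$ with $\E\|\hat w-x_\nu\|^2\le12V_\nu/m$ and the following property. For every convex $1$-Lipschitz $f$ on $\cB$ and every finitely supported $\nu'$ on $\cB$,
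\[
\E f(\hat w)\le\E_{\nu'}f+\|x_\nu-x_{\nu'}\|+14\sqrt{\frac{V_\nu\min\{1,\KL(\nu'\|\nu)\}}{m}} .
\]
\end{lemma}

\begin{theorem}\label{thm:ens}
Let $\cL\subset\cB$ have $N$ elements, let $m\ge1$, and put $\chi^2=\frac1n+\frac1m\min\{1,\frac{\log N}{n}\}$. Suppose that Assumption~\ref{as:lip} holds, and consider learners that return a convex combination $\hat w$ of at most $m$ elements of $\cL$.
\begin{enumerate}
\item[(a)] Some learner satisfies $\E F(\hat w)-\min_{\cL}F\le40\,GR\chi$.
\item[(b)] If Assumption~\ref{as:sc} holds and $m\ge96$, some learner satisfies $\E F(\hat w)-\min_{\cL}F\le CG^2\chi^2/\rho$.
\item[(c)] For $\cL=\{Re_1,\dots,Re_N\}$ with $N\ge2$, every learner has worst-case excess risk at least $cGR\chi$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof in sketch]
We update a distribution on $\cL$ online, with two proximal terms. One is the squared movement of the mean. The other is the Kullback--Leibler divergence, with weight only $1/m$. Lemma~\ref{lem:round} shows that this weak entropic term suffices to control the loss of the rounded model. See Appendices~\ref{app:round}, \ref{app:ens} and~\ref{app:low}.
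\end{proof}

\subsection{The rate as a function of both sparsity levels}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
The upper bounds below hold for all $p$, and the lower bounds hold for all $p\ge2^{23}k$.
\begin{enumerate}
\item[(a)] For all $n$ and all $\bar k\le k$,
\[
c\,GR\,\psi\ \le\ \cE(n,\bar k,k,p)\ \le\ C\,GR\,\psi_+ .
\]
\item[(b)] There is a number $n_0$, depending only on the ratio $k/\bar k$, such that for all $n\ge n_0\bar k$,
\[
c\,GR\sqrt{\frac{1+\bar k^2/k}{n}}\ \le\ \cE(n,\bar k,k,p)\ \le\ C\,GR\sqrt{\frac{1+\bar k^2/k}{n}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof in sketch]
Run subgradient descent, and ignore each coordinate until its squared gradients have accumulated past a threshold. At most $\bar kn$ coordinates ever pass. Guessing which of them belong to $\supp(\bar w)$ gives a list of size at most $(en)^{\bar k}$, to which we apply Theorem~\ref{thm:ens} (Appendix~\ref{app:list}).

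For (b), either a $k$-sparse model is visibly better than the whole list, or the best candidates nearly minimize $F$ over $\cW_k$. In the second case, averaging $m$ candidates gains almost nothing. This forces the losses on these candidates to be nearly affine, up to a remainder of size $m^{-1/2}$. We show that the remainder has metric entropy $O(\bar k)$ at that scale (Appendix~\ref{app:sharp}).

For the lower bound, we take $2^{\Theta(\bar k)}k/\bar k$ comparators whose supports form an expander. A $k$-sparse output can benefit from only $O(k/\bar k)$ of them. Each can carry independent noise of order $\sqrt{\bar k/k}$ without violating the Lipschitz condition (Appendix~\ref{app:low}).
\end{proof}

\begin{remark}
In high dimension and for large $n$, the rate $O(GR/\sqrt n)$ is attainable if and only if $k=\Omega(\bar k^2)$. No gap, signal-strength, curvature or smoothness condition is involved. The bounds also match up to absolute constants when $n\le\bar k$ and when $k\ge\bar k^2\log(en)$.
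\end{remark}

\section{Minimax Bounds with Fast Rates}\label{sec:fast}

The factor $V_\nu$ in Lemma~\ref{lem:round} lets the same method exploit curvature.

\begin{theorem}\label{thm:fast}
For all $n$ and all $k\ge96\bar k$,
\[
c\min\Big\{GR\psi,\frac{G^2\psi^2}{\rho}\Big\}\ \le\ \cE_\rho(n,\bar k,k,p)\ \le\ C\min\Big\{GR\psi_+,\frac{G^2\psi_+^2}{\rho}\Big\}.
\]
The upper bound holds for all $p$, and the lower bound holds for all $p\ge2^{23}k$.
\end{theorem}

\begin{proof}[Proof in sketch]
Under strong convexity, combining models gains a multiple of $\rho V_\nu$, and this gain absorbs the variance in the rounding error. We apply Theorem~\ref{thm:ens}(b) to a more accurate list. The lower bound follows by shrinking the convex instance and adding a quadratic. See Appendices~\ref{app:list} and~\ref{app:low}.
\end{proof}

\begin{remark}
For $k\ge\max\{96\bar k,\bar k^2\log(en)\}$ the rate is $O(G^2/(\rho n))$, as it is without a sparsity constraint. Compared with \cite[Theorem~3]{YL22}, we need no strong signal and no smoothness, and the factor $k$ becomes $1+\bar k^2/k$. On the other hand, we assume strong convexity of each loss, whereas that theorem assumes restricted strong convexity of the risks and concerns IHT itself.
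\end{remark}

\section{Discussions}\label{sec:disc}

\subsection{Comparison with first-order methods}

A \emph{first-order learner} accesses the losses only through an oracle. Given $i$ and $w$, the oracle returns $\ell(w;\xi_i)$ and a subgradient of norm at most $G$. The learner of Theorem~\ref{thm:main}(a) makes $(en)^{O(\bar k)}$ calls, a number independent of $p$. The exponential dependence on $\bar k$ is necessary.

\begin{theorem}\label{thm:query}
Suppose that Assumption~\ref{as:lip} holds, and consider first-order learners with outputs in $\cW_k$.
\begin{enumerate}
\item[(a)] A one-pass thresholded subgradient method makes $\min\{n,\lfloor k/\bar k\rfloor\}$ calls, uses $O(p)$ operations per call, and has expected sparse excess risk at most $3GR\big(n^{-1/2}+\sqrt{\bar k/k}\big)$.
\item[(b)] Let $p\ge2k$. For every randomized learner that makes at most $\frac14e^{\bar k/32}-1$ calls, some instance and oracle force expected sparse excess risk at least $cGR\big(n^{-1/2}+\sqrt{\bar k/k}\big)$.
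\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:list} and~\ref{app:query}. The rate in (a) is the known rate of convex relaxation followed by sparsification, and (b) shows that it is optimal. Yuan and Li discuss whether their RSC/RLS conditions could be dispensed with. Under Assumption~\ref{as:lip} alone they cannot: with a fixed ratio $k/\bar k$ and subexponentially many calls, the worst-case risk of any first-order method, including IHT, stays bounded away from zero.

\subsection{Comparison with $\ell_0$-ERM}

Minimizing $F_S$ over $\cW_k$ does not attain our rates. In the example of~\cite{SSSS09}, a $1$-sparse empirical minimizer has constant excess risk when $p$ is exponential in $n$. Feldman's construction~\cite{Fel16} in dimension $k$ gives, with constant probability, a $k$-sparse empirical minimizer with constant excess risk whenever $n\le k/6$, even against the comparator $0$. A larger budget can therefore harm ERM while it helps the optimal learner.

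\section{Conclusions}\label{sec:con}

For convex Lipschitz losses, competing with $\bar k$ features while using $k$ has effective statistical dimension $1+\bar k^2/k$. This quantity governs both the slow and the fast rates, and it locates at $k\asymp\bar k^2$ the point where sparsity stops costing samples.

One logarithm remains unresolved. The number $n_0$ in our proof of Theorem~\ref{thm:main}(b) grows faster than exponentially in $k/\bar k$. We do not know whether $\psi_+$ can be replaced by $\psi$ at intermediate sample sizes, or in Theorem~\ref{thm:fast}.

\appendix

\section{Some auxiliary lemmas}

Throughout the appendices, $s=\bar k$. We rescale so that $G=R=1$, and then $\rho\le1/2$. For upper bounds we subtract $\ell(0;\xi)$ from the loss, so that $\ell(0;\xi)=0$ and $|\ell|\le1$. A convex $1$-Lipschitz function $f$ on $\cB$ has at each point a subgradient of norm at most one. We fix one and call it $\nabla f(w)$. We often use the estimate $\sum_{j\le s}\binom{sK}{j}\le(eK)^s$ for integers $K\ge1$.

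\begin{lemma}[Standard inequalities, see \cite{BLM13}]\label{lem:std}\leavevmode
\begin{enumerate}
\item[(i)] (Bernstein) If $\mathcal H$ is a finite class of functions with $|h|\le8$ and $\E h^2\le\sigma^2$, then
\[
\E\max_{h\in\mathcal H}\Big|\frac1n\sum_ih(\xi_i)-\E h\Big|\le C\sigma\sqrt{\frac{\log(2|\mathcal H|)}{n}}+\frac{C\log(2|\mathcal H|)}{n}.
\]
\item[(ii)] (Sudakov) Let $Z\sim\mathcal N(0,\Sigma)$. In the seminorm $(u^\top\Sigma u)^{1/2}$, a bounded set $U$ has an $\epsilon$-net of log-cardinality at most $C\epsilon^{-2}(\E\sup_{u\in U}\ip Zu)^2$.
\item[(iii)] (Fano) For probability measures $P,Q$ and an event $E$, $P(E)\log(1/Q(E))\le\KL(P\|Q)+\log2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Change of measure]\label{lem:com}
If $h\ge0$, then $\E_\nu h-\E_{\nu'}h\le\sqrt{2\,\E_\nu h^2\cdot\KL(\nu'\|\nu)}$.
\end{lemma}
\begin{proof}
Let $\theta>0$. The variational formula for $\KL$ and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
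\[
-\theta\E_{\nu'}h-\KL(\nu'\|\nu)\le\log\E_\nu e^{-\theta h}\le-\theta\E_\nu h+\tfrac12\theta^2\E_\nu h^2 .
\]
Now optimize over $\theta$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Write $x=x_\nu$, $x'=x_{\nu'}$ and $V=V_\nu$. If $V=0$, take $\hat w=x$ and use Jensen's inequality. Otherwise put
\[
\omega(u)=\frac{2V}{V+\|u-x\|^2},\qquad q(u)=\frac{\nu(u)}{\omega(u)} .
\]
Then $q$ is a probability distribution, and
\[
0<\omega\le2,\qquad\E_q\omega=1,\qquad\E_q(\omega-1)^2\le1,\qquad\omega(u)\|u-x\|^2\le2V .
\]
Draw independently $u_1\sim\nu$ and $u_2,\dots,u_m\sim q$, and set
\[
\bar\omega=\frac1m\sum_j\omega(u_j),\qquad\hat w=\frac1{m\bar\omega}\sum_j\omega(u_j)u_j .
\]
Let $\E$ refer to this law, and let $\E_q$ refer to the law under which all $m$ points are i.i.d.\ from $q$. For any symmetric function $\Psi$ of the points,
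\begin{equation}\label{eq:bias}
\E\Psi=\E_q[\omega(u_1)\Psi]=\E_q[\bar\omega\Psi].
\end{equation}

\textbf{The second moment.} The vector $Z=\bar\omega(\hat w-x)=\frac1m\sum_j\omega(u_j)(u_j-x)$ has centered summands under $\E_q$, so $\E_q\|Z\|^2\le2V/m$. If $\bar\omega\ge1/2$, then $\bar\omega\|\hat w-x\|^2\le2\|Z\|^2$. By convexity we always have $\bar\omega\|\hat w-x\|^2\le2V$. By Chebyshev's inequality, the event $\bar\omega<1/2$ has $q$-probability at most $4/m$. Hence \eqref{eq:bias} gives $\E\|\hat w-x\|^2\le12V/m$.

It follows that $\E f(\hat w)\le f(x)+\sqrt{12V/m}\le\E_{\nu'}f+\|x-x'\|+\sqrt{12V/m}$. This settles the case $\KL(\nu'\|\nu)\ge1$, so we may assume that $\nu'$ is supported on the atoms of $\nu$.

\textbf{Affine minorants.} Let $g=\nabla f(\hat w)$ and $A(w)=f(\hat w)+\ip g{w-\hat w}$. Define the deterministic affine functions $A_u=\E[A\mid u_1=u]$ and $\bar A=\E A$, with slopes $g_u$ and $\bar g$. All of them lie below $f$. The conditional expectation defining $A_u$ is the same under $\E$ and $\E_q$. By \eqref{eq:bias} and symmetry,
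\[
\E f(\hat w)=\E_q[\bar\omega A(\hat w)]=\E_q\Big[\frac1m\sum_j\omega(u_j)A(u_j)\Big]=\sum_u\nu(u)A_u(u).
\]
Put $h(u)=(A_u(u)-\bar A(u))_+$. Then $A_u(u)\le\bar A(u)+h(u)\le f(u)$, and therefore
\begin{equation}\label{eq:h}
\E f(\hat w)-\E_{\nu'}f\le\|x-x'\|+\E_\nu h-\E_{\nu'}h .
\end{equation}

\textbf{One point has little influence on the slope.} Let $\phi(u)=g_u-\E_qg$, so that $\E_q\phi=0$. Since $g$ is symmetric in the points and $\|g\|\le1$,
\[
m\,\E_q\|\phi\|^2=\E_q\Big\langle g,\sum_j\phi(u_j)\Big\rangle\le\big(m\,\E_q\|\phi\|^2\big)^{1/2}.
\]
Thus $\E_q\|\phi\|^2\le1/m$, and $\|\bar g-\E_qg\|=\|\E_q[(\omega-1)\phi]\|\le m^{-1/2}$. Also $A_u(x)\le f(x)\le\bar A(x)+2\E\|\hat w-x\|$. Consequently,
\[
h(u)\le2\sqrt{12V/m}+\big(\|\phi(u)\|+m^{-1/2}\big)\|u-x\| .
\]
The choice of $\omega$ gives $\E_\nu[\|\phi\|^2\|u-x\|^2]\le2V\E_q\|\phi\|^2\le2V/m$. Hence
\[
(\E_\nu h^2)^{1/2}\le(2\sqrt{12}+\sqrt2+1)\sqrt{V/m}\le9.4\sqrt{V/m}.
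\]
Lemma~\ref{lem:com} and \eqref{eq:h} finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:ens}(a) and (b)}\label{app:ens}

We treat both parts together, with $\rho=0$ in (a). Let $f_t=\ell(\cdot;\xi_t)$, and let $a_t,\lambda_t,\beta>0$ be chosen below. Put $\beta'=\beta$ if $\log N\le n$, and $\beta'=0$ otherwise. In the latter case all terms with coefficient $\beta'$ are omitted.

Start from the uniform distribution $\nu_1$ on $\cL$. Write $x_t=x_{\nu_t}$, $V_t=V_{\nu_t}\le1$ and $\varphi_t=f_t-\frac\rho4\|\cdot-x_t\|^2$, and choose
\[
\nu_{t+1}\in\argmin_\nu\Big\{a_t\E_\nu\varphi_t+\frac{\lambda_t}2\|x_\nu-x_t\|^2+\frac{\beta'}m\KL(\nu\|\nu_t)\Big\}.
\]
Let $w_t$ be the rounding of $\nu_t$ from Lemma~\ref{lem:round}. The learner returns $w_t$ for an index $t\le n$ drawn with probability proportional to $a_t$.

Fix the sample and $u\in\cL$. Put $d_t=\|x_{t+1}-x_t\|$, $K_t=\KL(\nu_{t+1}\|\nu_t)$ and $\kappa_t=\min\{1,K_t\}$. The two proximal terms form a Bregman divergence in $\nu$. The optimality condition and the three-point identity therefore give
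\begin{equation}\label{eq:three}
a_t\big(\E_{\nu_{t+1}}\varphi_t-\varphi_t(u)\big)\le\frac{\lambda_t}2\big(\|u-x_t\|^2-\|u-x_{t+1}\|^2-d_t^2\big)+\frac{\beta'}m\Big(\log\frac{\nu_{t+1}(u)}{\nu_t(u)}-K_t\Big).
\end{equation}
The function $f_t-\frac\rho2\|\cdot-x_t\|^2$ is convex and $2$-Lipschitz on $\cB$. Apply Lemma~\ref{lem:round} to half of it, and use $\E_{\nu_{t+1}}\|\cdot-x_t\|^2\ge V_{t+1}$. With expectation over the rounding only,
\begin{equation}\label{eq:rnd}
\E f_t(w_t)\le\E_{\nu_{t+1}}\varphi_t-\frac\rho4V_{t+1}+\frac{6\rho}mV_t+2d_t+28\sqrt{V_t\kappa_t/m}.
\end{equation}
We have
\[
2a_td_t\le\frac{\lambda_t}2d_t^2+\frac{2a_t^2}{\lambda_t},\qquad
28a_t\sqrt{V_t\kappa_t/m}\le\frac{\beta\kappa_t}m+\frac{196a_t^2V_t}\beta .
\]
If $\beta'=\beta$, the terms $\beta\kappa_t/m$ are cancelled by \eqref{eq:three}, and the logarithms sum to at most $\log N$. If $\beta'=0$, these terms sum to at most $\beta n/m$. Combining \eqref{eq:three} and \eqref{eq:rnd}, we obtain
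\begin{align*}
\sum_{t=1}^na_t\big(\E f_t(w_t)-f_t(u)\big)\le{}&\frac\beta m\min\{n,\log N\}+\sum_t\frac{2a_t^2}{\lambda_t}\\
&+\sum_t\Big[\Big(\frac{\lambda_t}2-\frac{\rho a_t}4\Big)\|u-x_t\|^2-\frac{\lambda_t}2\|u-x_{t+1}\|^2\Big]\\
&+\sum_t\Big[\Big(\frac{196a_t^2}\beta+\frac{6\rho a_t}m\Big)V_t-\frac{\rho a_t}4V_{t+1}\Big].
\end{align*}

For (a), take $a_t=1$ and $\lambda_t=\beta=10/\chi$. The right side is at most $2\beta n\chi^2+198n/\beta\le40n\chi$.

For (b), take $a_t=t$, $\lambda_t=\rho t(t+1)/4$ and $\beta=3136n/\rho$. The second line telescopes to a nonpositive number. In the third line, the positive coefficient of $V_t$ is at most $\rho t/8$. This is at most $\rho(t-1)/4$ for $t\ge2$, so the line is at most $\rho/8$. Since $2a_t^2/\lambda_t\le8/\rho$, the total is at most $Cn^2\chi^2/\rho$.

Finally, $w_t$ is independent of $\xi_t$. Take $u$ to minimize $F$ on $\cL$, average over the sample, and divide by $\sum_ta_t$.\qed

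\subsection{Proofs of the upper bounds in Theorems~\ref{thm:main}(a), \ref{thm:fast} and~\ref{thm:query}}\label{app:list}

\textbf{Thresholded descent with advice.} The procedure has a horizon $T$, a threshold $\tau$, a block size $d$, step sizes $\eta_t$ and a binary advice string $b$. Each coordinate is \emph{dormant}, \emph{open} or \emph{closed}. Initially all are dormant and $w_1=0$. Step $t$ is as follows.
\begin{enumerate}
\item Receive a vector $g_t$ with $\|g_t\|\le1$, which may depend on $w_t$.
\item In increasing order, open each dormant coordinate $i$ with $\sum_{r\le t}g_{r,i}^2>\tau$. Whenever the total number of coordinates ever opened reaches a multiple of $d$, read the next bit of $b$. If it is $0$, permanently close the block of the $d$ most recently opened coordinates.
\item Set all non-open coordinates of $w_t-\eta_tg_t$ to zero, and project onto $\cB$ to obtain $w_{t+1}$.
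\end{enumerate}
At most $T/\tau$ coordinates are ever opened, so at most $T/(\tau d)$ bits are read. If $b$ has at most $s$ ones, each iterate has at most $sd+d-1$ nonzero entries.

Call a run \emph{faithful} to $u\in\cW_s$ if it closes no coordinate of $\supp(u)$. Answering $1$ exactly for the blocks that meet $\supp(u)$ produces a faithful run. Denote its advice string, padded with zeros, by $b(u)$. This string has at most $s$ ones.

\begin{lemma}\label{lem:desc}
For a run faithful to $u\in\cW_s$, there are $\epsilon_t\ge0$ with $\sum_t\epsilon_t\le\sqrt{sT\tau}$ and
\[
\ip{g_t}{w_t-u}\le\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2+\epsilon_t .
\]
In particular, if $\tau=1/s$ and $\eta_t=T^{-1/2}$, then $\frac1T\sum_t\ip{g_t}{w_t-u}\le2/\sqrt T$.
\end{lemma}
\begin{proof}
Let $Q_t$ be the set of coordinates that are not dormant after step $t$. It contains $\supp(w_t)$. Zeroing closed coordinates and projecting cannot increase the distance to $u$. Thus $\|w_{t+1}-u\|\le\|w_t-\eta_t(g_t)_{Q_t}-u\|$. Expanding the square gives the inequality with $\epsilon_t=\sum_{i\notin Q_t}|g_{t,i}u_i|$. For each $i$ we have $\sum_{t:i\notin Q_t}g_{t,i}^2\le\tau$. By Cauchy--Schwarz, $\sum_t\epsilon_t\le\|u\|_1\sqrt{T\tau}\le\sqrt{sT\tau}$. Summing over $t$ gives the last claim.
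\end{proof}

\begin{lemma}[Short lists]\label{lem:list}
For any sparsity level $s$, one can compute from $T$ samples a list $\cL_s\subset\cW_s$ with $|\cL_s|\le(eT)^s$ such that, for all $\epsilon>0$,
\[
\E\min_{\cL_s}F\le F_s^*+\frac2{\sqrt T},\qquad
\mathbb P\Big(\min_{\cL_s}F>F_s^*+\frac2{\sqrt T}+\epsilon\Big)\le e^{-T\epsilon^2/32}.
\]
Under Assumption~\ref{as:sc}, one can instead have $|\cL_s|\le(eT^2)^s$ and $\E\min_{\cL_s}F\le F_s^*+4/(\rho T)$.
\end{lemma}
\begin{proof}
Take $d=1$, $\tau=1/s$, $\eta_t=T^{-1/2}$ and $g_t=\nabla\ell(w_t;\xi_t)$. For each string of length $sT$ with at most $s$ ones, put the average of $w_1,\dots,w_T$ in the list. With $d=1$, all iterates are supported on the coordinates that received the bit $1$. The average therefore lies in $\cW_s$.

Let $u$ minimize $F$ on $\cW_s$. The run with advice $b(u)$ is one of the listed runs. It coincides with an online rule that consults $\supp(u)$, so its iterate $w_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. By Lemma~\ref{lem:desc}, the average of $\ell(w_t;\xi_t)-\ell(u;\xi_t)$ is at most $2/\sqrt T$. Each term differs from $F(w_t)-F(u)$ by a martingale difference bounded by $4$. Convexity and Azuma's inequality give the first two claims.

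Under Assumption~\ref{as:sc}, take $\tau=1/(sT)$, $\eta_t=2/(\rho(t+1))$ and strings of length $sT^2$. Strong convexity and Lemma~\ref{lem:desc} give
\[
t\big(\ell(w_t;\xi_t)-\ell(u;\xi_t)\big)\le\frac{\rho t(t-1)}4\|w_t-u\|^2-\frac{\rho t(t+1)}4\|w_{t+1}-u\|^2+\frac1\rho+T\epsilon_t .
\]
The sum over $t$ is at most $T/\rho+T\le2T/\rho$. Averaging the iterates with weights proportional to $t$ proves the last claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}(a) and~\ref{thm:fast}]
The case $n=1$ is trivial. Otherwise, build the list of Lemma~\ref{lem:list} from $\lfloor n/2\rfloor$ samples. Its log-cardinality is at most $2s\log(en)$. Conditionally on the list, apply Theorem~\ref{thm:ens}(a) or (b) to the remaining samples with $m=\lfloor k/s\rfloor\ge k/(2s)$. A convex combination of $m$ elements of $\cW_s$ lies in $\cW_k$, and $\chi\le C\psi_+$.
\end{proof}

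\begin{proof}[Proof of Theorem~\ref{thm:query}(a)]
Run the procedure on the subgradients returned for $\xi_1,\dots,\xi_T$, with $T=\min\{n,\lfloor k/s\rfloor\}$, $d=1$, $\tau=1/s$, $\eta_t=T^{-1/2}$ and the all-ones string. The run is faithful to every $u\in\cW_s$ and opens at most $sT\le k$ coordinates. By Lemma~\ref{lem:desc}, its average iterate has expected sparse excess risk at most $2/\sqrt T$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}(b)}\label{app:sharp}

\textbf{A key lemma.} We first prove uniform convergence on the $s$-sparse vectors that nearly minimize $F$ over the larger set $\cW_k$.

\begin{lemma}\label{lem:near}
Let $1\le m\le s$ be an integer, $k=ms$ and $0<\gamma\le m^{-m}$. Put $\alpha=m^{-1/2}$ and $\theta=\gamma^{1/(2m)}\le\alpha$. Let $\cA\subset\cW_s$ be a fixed nonempty finite set on which $F\le F_k^*+\gamma$, and let $H=\log(2|\cA|)$. Then
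\[
\E\max_{\cA}|F-F_S|\le C\Big(\alpha\sqrt{\frac sn}+\theta\sqrt{\frac Hn}+\frac{H+s\log^2(e/\gamma)}n\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the loss is nearly affine on $\cA$.}
Fix $\xi$ and write $f=\ell(\cdot;\xi)$. Let $\mathcal K_\xi$ be the set of affine functions $a$ with $a\le f$ on $\cB$, slope of norm at most $1$, and $a(0)\ge-2$. This set is compact and convex, and it contains a tangent of $f$ at every point of $\cB$. Each $a\in\mathcal K_\xi$ satisfies $0\le f-a\le4$ on $\cB$.

For a distribution $\nu$ on $\cA$ and i.i.d.\ $u_j\sim\nu$, define
\[
\gap_\xi(\nu)=\E\Big[\frac1m\sum_{j=1}^mf(u_j)-f\Big(\frac1m\sum_{j=1}^mu_j\Big)\Big]\in[0,2].
\]
The average of the $u_j$ lies in $\cW_k$, so $\E_\xi\gap_\xi(\nu)\le\gamma$.

Write each measure between $0$ and $\nu$ as $\delta\mu$, with $\delta\in[0,1]$ and $\mu$ a probability distribution. The minimax theorem gives
\[
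\min_{a\in\mathcal K_\xi}\E_\nu(f-a-\alpha)_+=\max_{\delta\mu\le\nu}\delta\big(\E_\mu f-f(x_\mu)-\alpha\big)\le\max_{\delta\mu\le\nu}\delta\,\gap_\xi(\mu).
\]
The inequality holds because an average of $m$ draws from $\mu$ is within $\alpha$ of $x_\mu$ in expectation. The integrand defining $\gap_\xi$ is nonnegative, so $\delta^m\gap_\xi(\mu)\le\gap_\xi(\nu)$. The last maximum is therefore at most $2\,\gap_\xi(\nu)^{1/m}$. By Jensen's inequality, its mean over $\xi$ is at most $2\theta^2$.

This holds for every $\nu$. A second application of the minimax theorem yields one family $a(\cdot;\xi)\in\mathcal K_\xi$ such that, with $r(u)=\ell(u;\xi)-a(u;\xi)$,
\begin{equation}\label{eq:aff}
\E_\xi(r(u)-\alpha)_+\le2\theta^2\qquad\text{for all }u\in\cA .
\end{equation}
In particular, $\|r(u)\|_{L_2(D)}\le\alpha+\sqrt8\,\theta\le4\alpha$.

\emph{Step 2: the remainder is approximated by few affine pieces.}
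Fix an integer $K\ge1$. Run thresholded descent with $d=\lceil m/2\rceil$, $T=dK^2$, $\tau=1/s$, $\eta_t=T^{-1/2}$ and the population subgradients $g_t=\E_\xi\nabla\ell(w_t;\xi)$. Use every string $b$ of length $sK^2$ with at most $s$ ones. There are at most $(eK^2)^s$ such strings. All iterates lie in $\cW_k$, because $(s+1)d\le(s+1)(m+1)/2\le ms+1$. For each $b$ define
\[
A_b(w;\xi)=\frac1T\sum_t\big[\ell(w_t;\xi)+\ip{\nabla\ell(w_t;\xi)}{w-w_t}\big],
\]
which belongs to $\mathcal K_\xi$. Let $u\in\cA$ and $b=b(u)$, and suppress $\xi$ in the notation. By Lemma~\ref{lem:desc},
\[
\E_\xi[\ell(u)-A_b(u)]=F(u)-\frac1T\sum_tF(w_t)+\frac1T\sum_t\ip{g_t}{w_t-u}\le\gamma+\frac{3\alpha}K .
\]
Now $r(u)-(A_b(u)-a(u))_+=\min\{r(u),\ell(u)-A_b(u)\}\ge0$. The square of this minimum is at most
\[
r(u)\big(\ell(u)-A_b(u)\big)\le\alpha\big(\ell(u)-A_b(u)\big)+4(r(u)-\alpha)_+ .
\]
Together with \eqref{eq:aff}, this gives
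\begin{equation}\label{eq:piece}
\big\|r(u)-(A_b(u)-a(u))_+\big\|_{L_2(D)}^2\le\frac{3\alpha^2}K+9\theta^2 .
\end{equation}

\emph{Step 3: each piece has small entropy.}
Let $h(\xi)$ be a random vector with $\|h\|\le1$. We claim that $\{\ip hu:u\in\cW_s\}$ is covered by $(CK)^{Cs}$ balls of radius $2/\sqrt{sK}$ in $L_2(D)$.

Put $\Sigma=\E hh^\top$, let $Z\sim\mathcal N(0,\Sigma)$, and let $I=\{i:\Sigma_{ii}>1/(sK^2)\}$. Since $\operatorname{tr}\Sigma\le1$, we have $|I|\le sK^2$. We cover the parts $u_{I^c}$ and $u_I$ separately, each at radius $1/\sqrt{sK}$. By H\"older's inequality,
\[
\E\sup_{u\in\cW_s}\ip Z{u_{I^c}}\le s^{1/4}\Big(3\sum_{i\notin I}\Sigma_{ii}^2\Big)^{1/4}\le\frac{3^{1/4}}{\sqrt K}.
\]
Lemma~\ref{lem:std}(ii) therefore covers the parts $u_{I^c}$ with $e^{Cs}$ balls. The parts $u_I$ have at most $(eK^2)^s$ supports. On each support, $\E\|Z\|\le1$ and Lemma~\ref{lem:std}(ii) give a cover by $e^{Cs}$ balls of radius $1/\sqrt s$. Each of these balls has dimension at most $s$, so it is covered by $(3\sqrt K)^s$ balls of radius $1/\sqrt{sK}$. This proves the claim.

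Apply the claim to half the slope of each $A_b-a$. Taking the positive part is a contraction, and $1/\sqrt s\le\alpha$. By \eqref{eq:piece}, the class $\{r(u):u\in\cA\}$ is thus covered by $(CK)^{Cs}$ balls of radius $C(\alpha/\sqrt K+\theta)$. At the cost of doubling the radius, the centers can be taken in the class.

\emph{Step 4: chaining.}
Let $J\ge0$ be the largest integer with $\alpha2^{-J}\ge\theta$. Then $J\le\log(1/\gamma)$. For $0\le j\le J$, the choice $K=4^j$ gives a net of radius $C\alpha2^{-j}$ and log-cardinality at most $Cs(j+1)$. Let $r_j(u)$ be a nearest point to $r(u)$ in this net, and write
\[
r=r_0+\sum_{j=1}^J(r_j-r_{j-1})+(r-r_J).
\]
Apply Lemma~\ref{lem:std}(i) to each term, using $\|r_0\|_{L_2}\le4\alpha$ and $\|r-r_J\|_{L_2}\le C\theta$. The expected maximal deviation of $r$ is at most
\[
C\sum_{j=0}^J\Big(\alpha2^{-j}\sqrt{\frac{s(j+1)}n}+\frac{s(j+1)}n\Big)+C\theta\sqrt{\frac Hn}+\frac{CH}n .
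\]
The function $a$ has intercept bounded by $2$ and slope bounded by $1$. By a second-moment bound, its expected maximal deviation on $\cB$ is at most $3/\sqrt n\le3\alpha\sqrt{s/n}$. Since $\ell=a+r$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Let $m=\min\{\lfloor k/s\rfloor,s\}$, so that $s/m\le1+2s^2/k$. Reduce the budget to $k=ms$. At the cost of a constant factor, assume that we have two independent samples $S'$ and $S$, each of size $n$. Put $y=n/s$. It suffices to prove the bound $C/\sqrt{my}+o(y^{-1/2})$ as $y\to\infty$ with $m$ fixed, uniformly in $s,p,\ell$ and $D$. Since $m$ is at most the original ratio $k/\bar k$, this gives the required $n_0$.

Let $T=\lceil my\rceil\le n$ and $\gamma=y^{-1/4}$. From $T$ points of $S'$, build the lists $\cL_s$ and $\cL_k$ of Lemma~\ref{lem:list}. Let $\hat u$ and $\hat v$ minimize $F_S$ over $\cL_s$ and $\cL_k$, respectively. Return $\hat v$ if $F_S(\hat v)\le F_S(\hat u)-2\gamma$, and return $\hat u$ otherwise.

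Let $u^\circ$ minimize $F$ over $\cL_s$. Then $\E F(u^\circ)\le F_s^*+2/\sqrt{my}$. Consider the event that $\min_{\cL_k}F\le F_k^*+\gamma$ and that $|F-F_S|\le\gamma$ on both lists. For large $y$, Lemma~\ref{lem:list} and Hoeffding's inequality bound the probability that it fails by
\[
e^{-\sqrt y/128}+4\exp\big(s\,[m\log(eT)-\sqrt y/2]\big)=o(y^{-1/2}).
\]
As $|F|\le1$, failure contributes $o(y^{-1/2})$ to the risk.

Suppose that the event holds. If $\hat v$ is returned, then $F(\hat v)\le F_S(u^\circ)-\gamma\le F(u^\circ)$. If $\hat u$ is returned, then $F(u^\circ)\le F(\hat u)\le F_S(\hat v)+3\gamma\le F_k^*+5\gamma$. In this case both $\hat u$ and $u^\circ$ belong to
\[
\cA=\{u\in\cL_s:F(u)\le F_k^*+5\gamma\},
\]
and $F(\hat u)-F(u^\circ)\le2\max_\cA|F-F_S|$. The set $\cA$ is independent of $S$, and $\log(2|\cA|)\le s\log(2eT)$. For large $y$, Lemma~\ref{lem:near} applies with $5\gamma$ in place of $\gamma$. It bounds the expected maximum by
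\[
\frac C{\sqrt{my}}+\frac C{\sqrt y}\Big((5\gamma)^{1/(2m)}\sqrt{\log(2eT)}+\frac{\log^2(2eT)}{\sqrt y}\Big)=\frac C{\sqrt{my}}+o(y^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Proofs of the statistical lower bounds}\label{app:low}

\textbf{The term $n^{-1/2}$.} Let $\ell(w;z)=|w_1-w_2-z|/\sqrt2$, where $z\in\{\pm1\}$ has mean $\pm\Delta$ and $\Delta=1/(4\sqrt n)$. The risk is minimized over $\R^p$ at $e_1$ or at $e_2$, according to the sign of the mean. Unless $w_1-w_2$ has that sign, the excess risk is at least $\Delta/\sqrt2$. By Pinsker's inequality, the two sample distributions are at total variation distance at most $1/2$. Hence every learner has worst-case excess risk at least $c/\sqrt n$.

\textbf{A testing lemma.} Given $u_1,\dots,u_N\in\cB$ and $\sigma>0$, define for $z\in\{\pm1\}^N$
\[
f_z(w)=\min_{\lambda\ge0,\ \sum_v\lambda_v=1}\Big\{\sigma\ip\lambda z+\Big\|w-\sum_v\lambda_vu_v\Big\|\Big\}.
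\]
This function is convex and $1$-Lipschitz on $\R^p$, with $f_z\ge-\sigma$ and $f_z(u_v)\le\sigma z_v$. It dominates every affine function $A$ that has slope of norm at most $1$ and satisfies $A(u_v)\le\sigma z_v$ for all $v$.

\begin{lemma}\label{lem:test}
Let $N\ge8t$ and $\mathcal V\subseteq\R^p$. Suppose that for each $w\in\mathcal V$ there is a set $I(w)\subseteq[N]$ of size at most $t$ such that $z\mapsto f_z(w)$ is bounded below by an odd function of $z_{I(w)}$. Then for every learner with outputs in $\mathcal V$, some distribution of $z$ gives
\[
\E F(\hat w)-\min_vF(u_v)\ge\frac\sigma3\min\Big\{1,\sqrt{\frac{\log(N/t)}{3n}}\Big\}.
\]
\end{lemma}
\begin{proof}
Denote the minimum on the right by $\Delta$. Let $D_0$ be uniform on $\{\pm1\}^N$, and let $D_v=(1-\Delta)D_0+\Delta D_0(\cdot\mid z_v=-1)$. Write $F_0$ and $F_v$ for the corresponding risks. We have $F_v(u_v)\le-\sigma\Delta$.

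Let $w\in\mathcal V$. Oddness gives $F_0(w)\ge0$, and hence $F_v(w)\ge-\sigma\Delta$. If $v\notin I(w)$, then $z_{I(w)}$ is uniform under $D_v$, so $F_v(w)\ge0$. The excess risk under $D_v$ is thus at least $\sigma\Delta\,\mathbf 1\{v\notin I(\hat w)\}$.

Draw $v$ uniformly from $[N]$. If the sample comes from $D_0$, the event $v\in I(\hat w)$ has probability at most $t/N$. Also $\KL(D_v\|D_0)\le\Delta^2$. If the sample comes from $D_v$, Lemma~\ref{lem:std}(iii) therefore bounds the probability of this event by $(n\Delta^2+\log2)/\log(N/t)\le2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ens}(c)]
If $N<8m^2$, then $\chi\le2/\sqrt n$ and the two-point bound suffices. Otherwise take $u_v=e_v$, $t=m$ and $\sigma=1/(2\sqrt m)$. Let $w$ be a convex combination with support $I$, where $|I|\le m$. The affine function $A(x)=\sigma\sum_{v\in I}(z_v+1)x_v-\sigma$ lies below $f_z$, and $A(w)=\sigma\ip zw$ is odd in $z_I$. Apply Lemma~\ref{lem:test}, note that $\log(N/m)\ge\frac12\log N$, and combine with the two-point bound.
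\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
If $s<4$, then $\psi\le2/\sqrt n$ and the two-point bound suffices. Let $s\ge4$, and put
\[
t=\lceil4k/s\rceil,\qquad N=8^st,\qquad p_0=2^{20}st\le2^{23}k .
\]

\emph{The comparators.} For each $v\in[N]$, let $\Gamma_v$ be the set of values of $s$ independent uniform draws from $[p_0]$. Fix $j\le t$ indices. The probability that more than $js/4$ of their $js$ draws repeat an earlier draw is at most $2^{js}(js/p_0)^{js/4}$. Multiplying by $\binom Nj\le(eN/j)^j$ gives at most
\[
\big[e\,2^{-s}(j/t)^{s/4-1}\big]^j\le(e/16)^j .
\]
These bounds sum to less than one. We can therefore fix sets of size at most $s$ with
\begin{equation}\label{eq:exp}
\Big|\bigcup_{v\in I}\Gamma_v\Big|\ge\frac34s|I|\qquad\text{whenever }|I|\le t .
\end{equation}
Put $u_v=\mathbf 1_{\Gamma_v}/\sqrt s\in\cW_s$ and $\sigma=\frac18\sqrt{s/p_0}$.

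As in~\cite{BGIKS08}, expansion implies that for $|I|\le t$ and $\delta\in\R^I$,
\begin{equation}\label{eq:rip}
\Big\|\sum_{v\in I}\delta_v\mathbf 1_{\Gamma_v}\Big\|_1\ge\frac s2\|\delta\|_1 .
\end{equation}
To see this, order the sets by decreasing $|\delta_v|$. Suppose that the $i$th set has $s-c_i$ elements not seen before, and hence at most $c_i$ elements seen before. The left side is at least $\sum_i(s-2c_i)|\delta_i|$. By \eqref{eq:exp}, $\sum_{i\le j}c_i\le js/4$ for every $j$. Summation by parts gives \eqref{eq:rip}.

\emph{The odd minorant.} Let $w\in\R^p$ be $k$-sparse, with support $J$. Define
\[
I=I(w)=\{v:|\Gamma_v\setminus J|<s/2\}.
\]
If $I$ contained $t$ indices, \eqref{eq:exp} would give $3st/4<k+st/2$, contrary to $t\ge4k/s$. Thus $|I|<t$.

By \eqref{eq:rip} and the Hahn--Banach theorem, there is a vector $y=y(z_I)$, supported on $[p_0]$, with $\|y\|_\infty\le2/s$ and $\ip y{\mathbf 1_{\Gamma_v}}=z_v$ for all $v\in I$. Replacing it by $(y(z_I)-y(-z_I))/2$ makes it odd. Put
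\[
g=\sigma\sqrt s\,\Big(y-\frac6s\mathbf 1_{[p_0]\setminus J}\Big).
\]
Then $\|g\|\le8\sigma\sqrt{p_0/s}=1$. For $v\in I$ we have $\ip g{u_v}\le\sigma z_v$. For $v\notin I$ we have $\ip g{u_v}\le\sigma(2-3)\le\sigma z_v$. Hence
\[
f_z(w)\ge\ip gw=\sigma\sqrt s\,\ip{y(z_I)}w,
\]
and the right side is odd in $z_I$.

Lemma~\ref{lem:test} now gives the lower bound $c\sqrt{s/k}\,\min\{1,\sqrt{s/n}\}$. With the two-point bound, this proves $\cE\ge c\psi$, and so also the lower bound in (b).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fast}]
The preceding proof gives a convex $1$-Lipschitz loss $\ell$ on all of $\R^p$. It forces excess risk at least $\epsilon=c\psi$ against a comparator $u\in\cW_s$, even for $k$-sparse outputs of arbitrary norm. For $r=\min\{1,\epsilon/(2\rho)\}$, put
\[
\ell'(w;z)=\frac r2\,\ell(w/r;z)+\frac\rho2\|w\|^2 .
\]
This loss is $\rho$-strongly convex and $1$-Lipschitz on $\cB$. Given a learner $\hat w$ for $\ell'$, apply the preceding bound to $\hat w/r$. Against the comparator $ru$, the expected excess risk of $\hat w$ is at least
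\[
\frac{r\epsilon}2-\frac{\rho r^2}2\ge\frac{r\epsilon}4=\min\Big\{\frac\epsilon4,\frac{\epsilon^2}{8\rho}\Big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}(b)}\label{app:query}

The term $n^{-1/2}$ was obtained in Appendix~\ref{app:low}. For the other term we use a noiseless loss that depends on the first $2k$ coordinates. Let $\Gamma$ be a uniformly random $s$-subset of $[2k]$, and put
\[
u=\frac{\mathbf 1_\Gamma}{\sqrt s},\qquad x=\E u=\frac{\sqrt s}{2k}\mathbf 1_{[2k]},\qquad\beta=\sqrt{\frac s{2k}} .
\]
Let $\mathcal G=\{\pm(2k)^{-1/2}\}^{2k}$ and $\mathcal G_\Gamma=\{g\in\mathcal G:\ip g{u-x}\le\beta/4\}$. Define the convex $1$-Lipschitz functions
\[
f_0(w)=\max_{g\in\mathcal G}\ip g{w-x},\qquad f_\Gamma(w)=\max_{g\in\mathcal G_\Gamma\cup\{0\}}\ip g{w-x}.
\]
Then $0\le f_\Gamma\le f_0$ and $f_\Gamma(u)\le\beta/4$. A $k$-sparse $w$ vanishes on at least $k$ of the first $2k$ coordinates, so $f_0(w)\ge\beta/2$.

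For each $w$, fix a maximizer $g(w)$ in the definition of $f_0(w)$. If $g(w)\in\mathcal G_\Gamma$, then $f_\Gamma(w)=f_0(w)$ and $g(w)$ is a subgradient of $f_\Gamma$ at $w$. The oracle for $f_\Gamma$ returns this subgradient whenever possible. For a fixed $g\in\mathcal G$, the quantity $\ip gu/\beta$ is an average of $s$ signs sampled without replacement. Hoeffding's inequality gives $\mathbb P(g\notin\mathcal G_\Gamma)\le e^{-s/32}$.

Fix the learner's randomness and run it with the answers $(f_0(w),g(w))$. Its queries and its output form at most $\frac14e^{s/32}$ points, which do not depend on $\Gamma$. With probability at least $3/4$, all of them satisfy $g(w)\in\mathcal G_\Gamma$. On that event the run on $f_\Gamma$ is identical, and $f_\Gamma(\hat w)\ge\beta/2$. Averaged over $\Gamma$, the expected sparse excess risk is at least $\frac34\cdot\frac\beta2-\frac\beta4=\frac\beta8$. Some $\Gamma$ attains this bound.\qed

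\end{document}
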